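# From One Likelihood Ratio to the Bootstrap Endpoint of the Two-Level Dirichlet Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campirán García showed that, for $n$ distinct observations, two nested Blackwell–MacQueen urns with empirical base measures approach the classical double bootstrap as both concentrations diverge. The result consists of a total-variation bound, a Kullback–Leibler bound and, for fixed $n$, the exact second-order constant of the divergence. We give a short proof of all three, with the original constants, from one product formula for the likelihood ratio. Dropping nonnegative terms from the product gives the total-variation bound. Taking its logarithm shows that the divergence equals its second-order term minus a sum of Jensen gaps. These gaps are nonnegative and of third order, so the bound and the constant follow together. No coupling, Lagrange remainder or separate lower estimate is needed.

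**Keywords:** double bootstrap; two-level Dirichlet resampling; Pólya urn; likelihood ratio; Kullback–Leibler divergence; Jensen's inequality

**MSC:** 62F40; 62G09; 60G57

## 1. Introduction

The bootstrap [1] draws independently from an empirical distribution, and the double bootstrap [2,3] repeats the operation on the resulting sample. The Blackwell–MacQueen urn [4], which describes sampling from a Dirichlet process, favors values that it has already produced. That preference weakens as the concentration grows. Campirán García [5] quantified this effect for two nested urns with empirical bases, and so identified the double bootstrap as the endpoint of a family of Dirichlet resampling schemes.

The identification is stated in Propositions 1–3 of [5], which are proved in turn by a coupling, by a Taylor expansion of conditional divergences, and by a two-sided estimate of the Lagrange remainder. We prove the same propositions, under the same hypotheses and numbering, from two observations.

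- **Domination.** The urn law is pointwise at least an explicit constant times the bootstrap law. This gives the total-variation bound (Proposition 1).
- **A convex remainder.** The function $\log(1+x)-x+x^2/2$ is convex on $[0,\infty)$ and of third order at zero. The first property gives the Kullback–Leibler bound (Proposition 2), and the second gives the exact constant for fixed $n$ (Proposition 3).

The argument is elementary and uses no result of [5]. The only named inequalities it needs are those of Jensen and Pinsker.

Section 2.1 works out a small example, Section 2.2 records the likelihood ratio, and Section 2.3 contains the proofs. Section 3 discusses earlier work, compares the arguments and states their scope.

## 2. From the Likelihood Ratio to the Double Bootstrap

### 2.1. Motivating Example

Take three distinct observations and the pair of samples

$$
\Phi^{(1)}=(\theta_1,\theta_1,\theta_2),\qquad \Phi^{(2)}=(\theta_1,\theta_2,\theta_1).
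$$

The bootstrap gives the second entry of $\Phi^{(1)}$ conditional probability $1/3$. An urn with concentration $\alpha$ gives it $(\alpha/3+1)/(\alpha+1)$, which is $(\alpha+3)/(\alpha+1)$ times as much. Let the second urn have concentration $\beta$ and base $\frac23\delta_{\theta_1}+\frac13\delta_{\theta_2}$. Comparing all the entries in this way, the ratio of the two probabilities of the pair is

$$
\frac{\alpha+3}{\alpha+1}\cdot\frac{\alpha+0}{\alpha+2}\cdot\frac{\beta+0}{\beta+1}\cdot\frac{\beta+3/2}{\beta+2}.
$$

Each denominator counts the earlier draws of its level. Each numerator counts the earlier ties, divided by the base probability of the tied value. The proofs compare these two counts.

### 2.2. The Two Laws and Their Ratio

#### Notation Convention

Fix $n\ge1$ distinct observations $\theta_1,\dots,\theta_n$. At level $\ell\in\{1,2\}$, the sample is $\Phi^{(\ell)}=(\varphi^{(\ell)}_1,\dots,\varphi^{(\ell)}_n)$ and the base is a probability mass function $p_\ell$. Here $p_1$ is uniform on the observations and $p_2$ is the empirical distribution of $\Phi^{(1)}$. The concentrations are $\kappa_1=\alpha>0$ and $\kappa_2=\beta>0$.

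Given all earlier draws, $\varphi^{(\ell)}_{m+1}$ takes the value $a$ with probability

$$
p_\ell(a)\quad\text{under }P_{\rm DB},
\qquad
\frac{\kappa_\ell\,p_\ell(a)+\#\{j\le m:\varphi^{(\ell)}_j=a\}}{\kappa_\ell+m}\quad\text{under }P_{\alpha,\beta}.
$$

These rules define the double-bootstrap law and the two-level urn law of $(\Phi^{(1)},\Phi^{(2)})$. The two laws have the same finite support.

All expectations and variances are taken under $P_{\rm DB}$. Sums and products indexed by $\ell,m$ run over $\ell\in\{1,2\}$ and $0\le m\le n-1$. We write $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $\mathrm{KL}(P\|Q)=\mathbb E_P\log(P/Q)$.

#### The Product Formula

Define the *tie score*

$$
X_{\ell m}=\frac{\#\{j\le m:\varphi^{(\ell)}_j=\varphi^{(\ell)}_{m+1}\}}{p_\ell(\varphi^{(\ell)}_{m+1})}\ \ge 0 .
$$

It does not involve $\alpha$ or $\beta$. Dividing one sampling rule by the other and multiplying over the draws gives

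$$
\frac{P_{\alpha,\beta}}{P_{\rm DB}}=\prod_{\ell,m}\frac{1+X_{\ell m}/\kappa_\ell}{1+m/\kappa_\ell}.
\tag{1}
$$

### 2.3. The Endpoint Propositions

**Proposition 1** (Total-variation bound). *For all $n\ge1$ and $\alpha,\beta>0$,*

$$
d_{\rm TV}(P_{\alpha,\beta},P_{\rm DB})\le\frac{n(n-1)}2\left(\frac1\alpha+\frac1\beta\right).
$$

*In particular, for fixed $n$, $P_{\alpha,\beta}\to P_{\rm DB}$ in total variation as $\alpha,\beta\to\infty$.*

**Proof.** Since $X_{\ell m}\ge0$, Equation (1) gives $P_{\alpha,\beta}\ge c\,P_{\rm DB}$ with $c=\prod_{\ell,m}\bigl(1-\frac{m}{\kappa_\ell+m}\bigr)$. Hence, for every event $A$,

$$
P_{\rm DB}(A)-P_{\alpha,\beta}(A)\le 1-c\le\sum_{\ell,m}\frac m{\kappa_\ell+m}\le\frac{n(n-1)}2\left(\frac1\alpha+\frac1\beta\right).
$$

Applying this to the complement of $A$ gives the other sign. $\square$

The constant $c$ in the domination is the best possible, because every tie score vanishes when both samples are permutations of the data. Improving the dependence on $n$ requires the mean of the scores as well as their sign.

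Let $K_n$ be the number of distinct values in $\Phi^{(1)}$. Under $P_{\rm DB}$, each observation is absent with probability $(1-1/n)^n$, so $\mathbb E K_n=n\{1-(1-1/n)^n\}$. Put

$$
C_1=\frac{n(n-1)^2}4,\qquad C_2=\frac{n(n-1)}4\,\mathbb E[K_n-1].
$$

**Proposition 2** (Kullback–Leibler bound). *For all $n\ge1$ and $\alpha,\beta>0$,*

$$
\mathrm{KL}(P_{\rm DB}\|P_{\alpha,\beta})\le\frac{C_1}{\alpha^2}+\frac{C_2}{\beta^2}\le\frac{n(n-1)^2}4\left(\frac1{\alpha^2}+\frac1{\beta^2}\right),
$$

*and*

$$
d_{\rm TV}(P_{\alpha,\beta},P_{\rm DB})\le(n-1)\sqrt{\frac n8}\sqrt{\frac1{\alpha^2}+\frac1{\beta^2}} .
$$

**Proposition 3** (Exact constant). *For fixed $n$, as $\alpha,\beta\to\infty$ at arbitrary relative rates,*

$$
\mathrm{KL}(P_{\rm DB}\|P_{\alpha,\beta})=\frac{C_1}{\alpha^2}+\frac{C_2}{\beta^2}+O\!\left(\frac1{\alpha^3}+\frac1{\beta^3}\right).
$$

*In particular, the error is $o(\alpha^{-2}+\beta^{-2})$.*

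**Proof of Propositions 2 and 3.**

*Step 1 (two moments).* Given $p_\ell$ and $\varphi^{(\ell)}_{m+1}=a$, the score $X_{\ell m}$ is a sum of $m$ independent terms, each equal to $1/p_\ell(a)$ with probability $p_\ell(a)$ and to zero otherwise. Its conditional mean is the constant $m$, and its conditional variance is $m(1/p_\ell(a)-1)$. The average of $1/p_\ell(a)$ over $a\sim p_\ell$ is the number of atoms of $p_\ell$, which is $n$ at level one and $K_n$ at level two. Therefore

$$
\mathbb E X_{\ell m}=m,\qquad \frac12\sum_{m=0}^{n-1}\operatorname{Var}X_{\ell m}=C_\ell .
\tag{2}
$$

*Step 2 (a convex remainder).* For $x\ge0$, write

$$
\log(1+x)=x-\frac{x^2}2+r(x),\qquad r(x)=\int_0^x\frac{u^2}{1+u}\,du .
$$

The integrand is increasing and lies between $0$ and $u^2$, so $r$ is convex and $0\le r(x)\le x^3/3$. Take minus the logarithm of (1), substitute this formula, and take expectations. By (2), the linear terms cancel and the quadratic terms sum to $C_1/\alpha^2+C_2/\beta^2$. This leaves the identity

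$$
\mathrm{KL}(P_{\rm DB}\|P_{\alpha,\beta})
=\frac{C_1}{\alpha^2}+\frac{C_2}{\beta^2}
-\sum_{\ell,m}\left[\mathbb E\,r\!\left(\frac{X_{\ell m}}{\kappa_\ell}\right)-r\!\left(\frac{\mathbb E X_{\ell m}}{\kappa_\ell}\right)\right].
\tag{3}
$$

Each bracket is nonnegative by Jensen's inequality. Together with $K_n\le n$ and Pinsker's inequality $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$ ([6], Lemma 2.5), this proves Proposition 2. Each bracket is also at most $\mathbb E X_{\ell m}^3/(3\kappa_\ell^3)$, and $\mathbb E X_{\ell m}^3$ is a finite number independent of $\alpha$ and $\beta$. This proves Proposition 3. $\square$

The three propositions are now proved. Evaluating the third moment, which was not needed above, extends the last one to growing samples.

**Corollary 1** (Uniformity in the sample size). *For all $n\ge2$ and $\alpha,\beta>0$,*

$$
1-\frac{32\,n}{\min(\alpha,\beta)}\le\frac{\mathrm{KL}(P_{\rm DB}\|P_{\alpha,\beta})}{C_1/\alpha^2+C_2/\beta^2}\le1 .
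$$

**Proof.** Condition as in Step 1. Since $1/p_\ell(a)\le n$, the conditional third moment of $X_{\ell m}$ is

$$
\frac m{p_\ell(a)^2}+\frac{3m(m-1)}{p_\ell(a)}+m(m-1)(m-2)\le5mn^2 .
$$

The brackets of level $\ell$ in (3) therefore sum to at most $n^4/\kappa_\ell^3$. Moreover, $\mathbb E K_n-1\ge n/4$: equality holds for $n=2$, and for $n\ge3$ it follows from $\mathbb E K_n\ge(1-e^{-1})n$. Hence $C_1\ge C_2\ge n^3/32$, and $n^4/\kappa_\ell^3\le(32n/\kappa_\ell)\,C_\ell/\kappa_\ell^2$. $\square$

The second-order term is thus asymptotically exact whenever $\min(\alpha,\beta)/n\to\infty$. The two-sided estimate in [5] gives that conclusion when $\min(\alpha,\beta)/n^2\to\infty$.

## 3. Discussion and Related Work

### 3.1. Related Work

Propositions 1–3 are due to Campirán García [5], who states the error in Proposition 3 as $o(\alpha^{-2}+\beta^{-2})$. The sharper first inequality of Proposition 2 and, for fixed $n$, the cubic order of the error are implicit in the estimates there. The moments in (2) are also computed there, through binomial counts. We know of no other proof of the two-level result.

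The nearest classical problem compares sampling with and without replacement. Our proof of Proposition 1 follows the pattern of Freedman's elementary total-variation bound [7], and is the density version of the coupling in [5]. Relative entropy bounds for that problem were obtained by Stam [8], Harremoës and Matúš [9], and Johnson, Gavalakis and Kontoyiannis [10]. Their leading constants have the same form as ours, namely the number of pairs of draws times the number of colors minus one. Jacobs [11] proves that Pólya draws from large urns approach multinomial draws.

The individual ingredients are also classical. The level-one part of (1) is the Bayes factor studied by Good [12]. The sum of the tie scores at one level is, up to normalization, the statistic of Potthoff and Whittinghill [13]. Controlling a Jensen gap by comparison with a quadratic goes back to Hölder [14]; see Liao and Berg [15] for a modern treatment. The contribution here is to combine these ingredients into the exact identity (3), from which the bound and its sharpness can both be read.

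### 3.2. Interpretation

The shortest route through [5] omits the coupling, since Proposition 2 implies Proposition 1, and uses only the two-sided estimate behind Proposition 3. That route expands each logarithm about a mean that depends on the draw, which introduces a random intermediate point. The point must then be bounded on both sides, using a lower bound on the base masses and an upper bound on the counts. Finally, the conditional estimates for the second level are averaged over the first.

Expanding every logarithm about zero removes these steps. All $2n$ draws share the single remainder $r$, which is kept exactly, and the divergence is computed before anything is estimated. Convexity then gives the sign of the correction, and $r(x)\le x^3/3$ gives its order. The levels differ only in the number of atoms that enters (2).

### 3.3. Limitations and Future Work

The results concern the sequential urn construction with empirical bases at both levels. We do not revisit the other parts of [5]: the comparison with the hierarchical Dirichlet process, the estimates for informative bases, and the coverage of the Informative Bayesian Double Bootstrap. Identity (3) holds for all positive concentrations, but the lower bound in Corollary 1 is useful only when both exceed a multiple of $n$. A sharp description of the divergence when they are comparable to $n$ would require a closer study of the Jensen gaps.

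## References

1. Efron, B. Bootstrap methods: Another look at the jackknife. *Ann. Stat.* **1979**, *7*, 1–26.
2. Efron, B. Estimating the error rate of a prediction rule: Improvement on cross-validation. *J. Am. Stat. Assoc.* **1983**, *78*, 316–331.
3. Beran, R. Prepivoting to reduce level error of confidence sets. *Biometrika* **1987**, *74*, 457–468.
4. Blackwell, D.; MacQueen, J.B. Ferguson distributions via Pólya urn schemes. *Ann. Stat.* **1973**, *1*, 353–355.
5. Campirán García, G.E. From a hierarchical Dirichlet-type construction to the Informative Bayesian Double Bootstrap. *Mathematics* **2026**, *14*, 3192.
6. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
7. Freedman, D. A remark on the difference between sampling with and without replacement. *J. Am. Stat. Assoc.* **1977**, *72*, 681.
8. Stam, A.J. Distance between sampling with and without replacement. *Stat. Neerl.* **1978**, *32*, 81–91.
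9. Harremoës, P.; Matúš, F. Bounds on the information divergence for hypergeometric distributions. *arXiv* **2020**, arXiv:2002.03002.
10. Johnson, O.; Gavalakis, L.; Kontoyiannis, I. Relative entropy bounds for sampling with and without replacement. *arXiv* **2024**, arXiv:2404.06632.
11. Jacobs, B. Drawing with distance. *arXiv* **2024**, arXiv:2405.18182.
12. Good, I.J. The Bayes factor against equiprobability of a multinomial population assuming a symmetric Dirichlet prior. *Ann. Stat.* **1975**, *3*, 246–250.
13. Potthoff, R.F.; Whittinghill, M. Testing for homogeneity: I. The binomial and multinomial distributions. *Biometrika* **1966**, *53*, 167–182.
14. Hölder, O. Ueber einen Mittelwerthssatz. *Nachr. Ges. Wiss. Göttingen* **1889**, 38–47.
15. Liao, J.G.; Berg, A. Sharpening Jensen's inequality. *Am. Stat.* **2019**, *73*, 278–281.
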